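\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sch}{\operatorname{Sch}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}

\title{Solvability Windows of Regime-Switching Game-Theoretic Riccati Equations: An Order Criterion, Exponential Counts, and No Dimension Bound in the Periodic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

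\begin{document}
\maketitle

\begin{abstract}
This paper studies the set of attenuation levels at which regime-switching stochastic game-theoretic Riccati differential equations have a stabilizing solution, not necessarily positive semidefinite. The set is a union of open intervals, called windows. Two levels belong to the same window if and only if their solutions are ordered like their weights, and the deterministic approximation algorithm then leads monotonically from either solution to the other. With $n$ states, $N$ regimes and $n$ controls per player, a time-invariant game with an acyclic Markov chain and no Brownian noise can have at least $1+n+\dots+n^N$ windows. A game with an acyclic chain and no Brownian noise has at most $(n+1)^N$, even if its coefficients are periodic. All time-invariant games obey a singly exponential bound. When periodic coefficients are combined with a cycle in the chain, no bound in terms of the dimensions remains: any finite set of levels can be placed in pairwise different windows of a scalar game with two regimes.

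\noindent\textbf{Keywords:} Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Regime-Switching; Periodic Coefficients; Deterministic Approximation
\end{abstract}

\section{Introduction}

A zero-sum linear-quadratic stochastic differential game whose coefficients vary periodically and switch with a finite Markov chain gives rise to a coupled system of game-theoretic Riccati differential equations (GTRDEs). On an infinite horizon, the feedback strategies of the players are read off from the stabilizing solution of this system. In robust control the maximizing player pays $\gamma^2|u_1|^2$ for the control $u_1$, and the equations are solved for many values of the attenuation level $\gamma$. We use the parameter $\lambda=\gamma^{-2}$, which increases with the strength of that player.

Dragan, Aberkane and Morozan \cite{DAM} gave conditions for the existence of a positive semidefinite stabilizing solution. Under such conditions Wang \cite{Wang} computes it as the increasing limit of solutions of deterministic Riccati equations, extending a method of Dragan and Aberkane \cite{DA}. A nested scheme for one regime is given in \cite{Wang2}. The main hypothesis in \cite{DAM,Wang} is that a certain set $\mathcal A^\Sigma$ of strategies of the minimizer is non-empty, which confines $\lambda$ to an interval starting at $0$. Stabilizing solutions can also exist beyond this interval. They keep a meaning for the game, because closed-loop saddle points do not require a semidefinite solution; see Sun, Yong and Zhang \cite{SYZ} and Remark \ref{rem:meaning}.

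We ask what the whole set of such $\lambda$ looks like, and we call its connected components \emph{windows}. For one regime, no noise and constant coefficients, the answer follows from the work of Scherer \cite{Scherer} and Gahinet \cite{Gahinet}; see also Hewer \cite{Hewer}. Under the usual $H_\infty$ assumptions, the set is an interval with at most $n$ points removed, where $n$ is the state dimension. Each step of the algorithm in \cite{Wang} consists of $N$ deterministic equations, one per regime, so one might expect at most $nN+1$ windows in general. We know of no earlier study of this question for switching or noisy games.

The expectation is false: the effects of the regimes can multiply. We prove the following.
\begin{itemize}
\item Two values $\lambda<\lambda'$ that admit stabilizing solutions lie in the same window exactly when $X_\lambda\preceq X_{\lambda'}$. Within a window, the deterministic approximation converges from the solution at any other level. No definiteness of the state weight and no detectability is needed (Theorem \ref{thm:order} and Corollary \ref{cor:order}).
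\item If the chain is acyclic and there is no Brownian noise, there are at most $(n+1)^N$ windows. For constant coefficients, with any chain and any noise, there is a singly exponential bound (Theorem \ref{thm:upper}).
\item There are time-invariant acyclic games without Brownian noise, with $n$ controls per player, that have at least $1+n+\dots+n^N$ windows (Theorem \ref{thm:lower}). For fixed $N$ this matches the bound $(n+1)^N$ asymptotically as $n\to\infty$.
\item A scalar game with two communicating regimes and smooth periodic coefficients can have arbitrarily many windows (Theorem \ref{thm:periodic}). A game of the same form has at most four if its coefficients are constant or its chain is acyclic.
\end{itemize}
We do not determine the exact maximum for acyclic chains in general, nor whether a single periodic game can have infinitely many windows.

The monotone iteration that we use is that of \cite{DA,Wang}. Our main tool is a Lyapunov function built from three solutions by means of the parallel sum of Anderson and Duffin \cite{AD}. For deterministic equations it yields an addition law for inertia, in the spirit of symplectic Sturm theory \cite{Arnold} and of the periodic inertia theorems \cite{Shayman}.

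Section \ref{sec:prelim} sets up the equations and proves the auxiliary results. Section \ref{sec:main} contains the order criterion, the upper bounds and the two constructions. Section \ref{sec:example} solves a small example in closed form.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S_p$ is the space of real symmetric $p\times p$ matrices, ordered by $\preceq$ and $\prec$. For $S\in\mathbb S_p$ we put $S\{\xi\}=\xi^\top S\xi$, and $\nu(S)$ is the number of negative eigenvalues. If $S\preceq S'$, then $\nu(S')\le\nu(S)$.
\item $\mathfrak N=\{1,\dots,N\}$. The space $\mathcal C_p$ consists of the continuous maps $\mathbb R\times\mathfrak N\to\mathbb S_p$ with period $\theta$, and $\mathcal C_p^1$ of the continuously differentiable ones.
\item Inequalities between such maps hold at every $(t,i)$. Thus $X\not\preceq X'$ means that $X(t,i)\preceq X'(t,i)$ fails for some $(t,i)$.
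\item $e_1$ is the first unit vector of $\mathbb R^n$, and $E=e_1e_1^\top$.
\end{itemize}

\subsection{The Riccati Equations and Their Windows}

Let $\eta_t$ be a Markov chain on $\mathfrak N$ with generator $(q_{ij})$, independent of the standard Brownian motion $(w_1,\dots,w_r)$. The state equation and the payoff are
\[
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,\qquad
J=\mathbb E\int_0^\infty Q\{(x,u)\}\,dt,\qquad
Q=\begin{pmatrix}M&L\\L^\top&R\end{pmatrix},
\]
with all coefficients evaluated at $(t,\eta_t)$. Here $x\in\mathbb R^n$, $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, $m=m_1+m_2$ and $B_0=(B_{01}\ \ B_{02})$. Player 1 maximizes and Player 2 minimizes.

\begin{assumption}
Throughout, $m_1,m_2\ge1$, the maps $A_k$ and $B_k$ are continuous and $\theta$-periodic, and $Q\in\mathcal C_{n+m}$.
\end{assumption}

Put $\hat A(t,i)=A_0(t,i)+\frac12q_{ii}I$. For $X\in\mathcal C_n^1$ define
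\begin{align*}
\Lambda[X]&=\begin{pmatrix}\dot X+\hat A^\top X+X\hat A&XB_0\\B_0^\top X&0\end{pmatrix},\\
\Pi[X](t,i)&=\begin{pmatrix}\sum_{j\ne i}q_{ij}X(t,j)&0\\0&0\end{pmatrix}
+\sum_{k=1}^r(A_k\ \ B_k)^\top X(t,i)(A_k\ \ B_k),
\end{align*}
and set $\cN=\Lambda+\Pi$ and $\cD_Q[X]=Q+\cN[X]$. The operator $\Pi$ is defined on $\mathcal C_n$ and preserves order.

Partition $S\in\mathbb S_{n+m}$ according to $(x,u)$. We say that $S$ satisfies the \emph{sign condition} if its $(u_2,u_2)$ block is positive definite and the Schur complement of that block in $S_{uu}$ is negative definite. In this case let
\[
\Sch(S)=S_{xx}-S_{xu}S_{uu}^{-1}S_{ux},\qquad F=-S_{uu}^{-1}S_{ux},\qquad \Gamma_F=\begin{pmatrix}I\\F\end{pmatrix}.
\]
We call $F$ the gain. Completing squares gives
\begin{equation}\label{eq:square}
S\{(x,u)\}=\Sch(S)\{x\}+S_{uu}\{u-Fx\},\qquad
\Sch(S)\{x\}=\max_{u_1}\min_{u_2}S\{(x,u)\}.
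\end{equation}
Hence $\Sch$ preserves both $\preceq$ and $\prec$ among matrices satisfying the sign condition. The Schur complement of a positive definite block is a minimum and is also monotone. Therefore a matrix lying between two matrices that satisfy the sign condition satisfies it as well.

In this notation the GTRDEs of \cite{DAM,Wang} read
\begin{equation}\label{eq:gtrde}
\Sch(\cD_Q[X])=0.
\end{equation}

\begin{definition}
A \emph{solution for the weight $Q$} is a map $X\in\mathcal C_n^1$ such that $\cD_Q[X]$ satisfies the sign condition and \eqref{eq:gtrde}. It is \emph{stabilizing} if its gain $F$ makes the closed loop $u=Fx$ exponentially stable in mean square. The weight $Q$ is \emph{solvable} if it has a stabilizing solution.
\end{definition}

\begin{definition}
For $\lambda>0$ let $Q_\lambda=Q-\lambda^{-1}\diag(0_n,I_{m_1},0_{m_2})$. Let $\cW$ be the set of levels $\lambda$ for which $Q_\lambda$ is solvable, and let $X_\lambda$ be the stabilizing solution. The connected components of $\cW$ are the \emph{windows} of the game.
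\end{definition}

The chain is \emph{acyclic} if the regimes can be numbered so that $q_{ij}=0$ for $j>i$. The game is in \emph{standard form} if $A_k=0$ and $B_k=0$ for $k\ge1$, and $Q=\diag(M,0_{m_1},I_{m_2})$. The sign condition for $Q_\lambda$ is then automatic. With the regime written as a subscript, the equations become
\begin{equation}\label{eq:standard}
\dot X_i+\hat A_i^\top X_i+X_i\hat A_i+M_i+\sum_{j\ne i}q_{ij}X_j-X_iG_i(\lambda)X_i=0,\qquad
G(\lambda)=B_{02}B_{02}^\top-\lambda B_{01}B_{01}^\top .
\end{equation}
In constructions we prescribe $\hat A$ and the rates $q_{ij}$, $j\neq i$, which together determine $A_0$.

\begin{remark}\label{rem:meaning}
Let $\lambda\in\cW$, and let $\tilde R$ be the $(u,u)$ block of $\cD_{Q_\lambda}[X_\lambda]$. Call $u$ admissible if $u$ and $x$ are square integrable and $\mathbb E|x(t)|^2\to0$. For such $u$, It\^o's formula and \eqref{eq:square} show that the payoff with weight $Q_\lambda$ is
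\[
\mathbb E\,X_\lambda(0,\eta_0)\{x(0)\}+\mathbb E\int_0^\infty\tilde R\{u-Fx\}\,dt .
\]
Suppose that the $(u_1,u_1)$ block of $\tilde R$ is negative definite, as it is in standard form. Then neither player gains by an admissible deviation while the other keeps the feedback given by $F$. So every level in every window has a closed-loop saddle point.
\end{remark}

\begin{remark}\label{rem:first}
By \cite[Proposition 3.5]{Wang}, the condition $\mathcal A^\Sigma\ne\emptyset$ amounts to a strict matrix inequality, which remains true when $\lambda$ decreases. The levels covered by the convergence theorem of \cite{Wang} therefore form an interval starting at $0$ and lie in a single window. For a game in standard form with $M\succ0$ and $B_{02}$ invertible, that interval is non-empty. Indeed, the definiteness and detectability hypotheses hold, and the inequality follows from $y(A_0+A_0^\top)+M-y^2G(\lambda)\prec0$ for small $\lambda$ and large $y$. The games in Theorems \ref{thm:lower} and \ref{thm:periodic} are of this kind.
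\end{remark}

\subsection{Some Useful Preliminary Results}

For a continuous periodic gain $F$ let $\cL_F[Y]=\Gamma_F^\top\cN[Y]\Gamma_F$. This is the Lyapunov operator of the closed loop. We use two standard facts from \cite[Chapters 2 and 3]{DMS}.
\begin{itemize}
\item[(L1)] $F$ is stabilizing if and only if $\cL_F[Y]\prec0$ for some $Y\in\mathcal C_n^1$ with $Y\succ0$.
\item[(L2)] If $F$ is stabilizing, then $\cL_F:\mathcal C_n^1\to\mathcal C_n$ is bijective. Moreover, $\cL_F[Y]\preceq0$ implies $Y\succeq0$, and $\cL_F[Y]\prec0$ implies $Y\succ0$.
\end{itemize}
The first lemma collects routine consequences.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $X,X'$ be stabilizing solutions for $Q,Q'$. Let $\xi=(x,u)$ and $\xi'=(x',u')$ be their closed-loop trajectories, driven by the same noise and started from $x_0,x_0'$ at time $t$ in regime $i$. Then
\begin{equation}\label{eq:diff}
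x_0'^\top(X'-X)(t,i)\,x_0=\mathbb E\int_t^\infty\xi'^\top(Q'-Q)\,\xi\,ds .
\end{equation}
In particular, the stabilizing solution is unique, and it is constant if the data are constant.
\item[(ii)] Solvability persists under uniformly small changes of the coefficients, the generator and the weight, and the stabilizing solution depends continuously on them.
\item[(iii)] If $s\mapsto Q^s$ is a $C^1$ path of solvable weights with $\partial_sQ^s\succeq0$, then the stabilizing solutions satisfy $\partial_sX^s\succeq0$. If $\partial_sQ^s\succ0$, then $\partial_sX^s\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A solution satisfies $\cD_Q[X]\Gamma_F=0$. Hence $\xi'^\top\cN[X'-X]\xi=-\xi'^\top(Q'-Q)\xi$, and It\^o's formula for $x'^\top(X'-X)x$ gives \eqref{eq:diff}. For constant data, apply uniqueness to the time translates of $X$.

The derivative of $\Sch$ at $S$ is $H\mapsto\Gamma_F^\top H\Gamma_F$. So the derivative of the left side of \eqref{eq:gtrde} with respect to $X$ is $\cL_F$, and the implicit function theorem applies by (L2). The sign condition and the inequality in (L1) are strict, so they persist. This proves (ii). Finally, $\cL_F[\partial_sX^s]=-\Gamma_F^\top(\partial_sQ^s)\Gamma_F$, and (L2) gives (iii).
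\end{proof}

Thus $\cW$ is open and $X_\lambda$ is nondecreasing on each window.

The \emph{deterministic equation} with weight $W$ is
\[
\cR_W(X):=\Sch(W+\Lambda[X])=0 .
\]
It splits into $N$ instances of \eqref{eq:gtrde}, each with one regime, drift $\hat A(\cdot,i)$ and $\Pi=0$. All the definitions and results above apply to it. If $W$ satisfies the sign condition, and $X,X'$ are differentiable with gains $F,F'$, then expanding the quadratic term gives
\begin{equation}\label{eq:detdiff}
\cR_W(X')-\cR_W(X)=\dot\Delta+C^\top\Delta+\Delta C,\qquad \Delta=X'-X,\quad C=\hat A+\tfrac12B_0(F+F').
\end{equation}
Let $\Psi$ be a fundamental matrix of $\dot\Psi=C\Psi$. When the left side of \eqref{eq:detdiff} is $\preceq0$, the function $\Psi^\top\Delta\Psi$ is nonincreasing, so $\Delta(\tau)\succeq0$ implies $\Delta(t)\succeq0$ for $t\le\tau$. This is the classical comparison principle.

The next result is the basis of both the order criterion and the bound for acyclic chains.

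\begin{lemma}\label{lem:parallel}
Let $X^a,X^b,X^c$ be solutions, not necessarily stabilizing, for weights $Q^a\prec Q^b\prec Q^c$. Let $F$ be the gain of $X^b$, and put $U=X^b-X^a$ and $V=X^c-X^b$. Assume one of the following:
\begin{itemize}
\item $U\succ0$ and $V\succ0$;
\item $\Pi=0$, and $U$, $V$ and $U+V$ are everywhere invertible.
\end{itemize}
Then $Y=(U^{-1}+V^{-1})^{-1}$ satisfies
\[
\cL_F[Y]\prec0,\qquad \nu(U)+\nu(V)=\nu(U+V)+\nu(Y).
\]
\end{lemma}

\begin{proof}
The matrix $Y$ exists because $U^{-1}+V^{-1}=U^{-1}(U+V)V^{-1}$. Every pair $z^+,z^-\in\mathbb R^n$ can be written uniquely as $z^+=V^{-1}Yz+z_0$ and $z^-=U^{-1}Yz-z_0$, where $z=z^++z^-$. Then
\begin{equation}\label{eq:par}
V\{z^+\}+U\{z^-\}=Y\{z\}+(U+V)\{z_0\},
\end{equation}
which proves the inertia formula.

Fix $(t,i)$ and write $\cD=\cD_{Q^b}$. By \eqref{eq:square}, $\cD_{Q^c}[X^c]$ is negative semidefinite on a subspace $\mathcal S^+$ of dimension $n+m_1$. Since $Q^b\prec Q^c$, the form $\cD[X^c]$ is negative definite on $\mathcal S^+$. Likewise $\cD[X^a]$ is positive definite on a subspace $\mathcal S^-$ of dimension $n+m_2$. No vector $(0,v)$ with $v\neq0$ lies in both subspaces, since otherwise
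\[
0>(\cD[X^c]-\cD[X^a])\{(0,v)\}=\Pi[U+V]\{(0,v)\}\ge0 .
\]

Let $x\ne0$, and put $x^+=V^{-1}Yx$ and $x^-=U^{-1}Yx$. These vectors are nonzero and sum to $x$. The requirements
\[
\xi^+=(x^+,Fx^++v)\in\mathcal S^+,\qquad \xi^-=(x^-,Fx^--v)\in\mathcal S^-
\]
form $m_2+m_1$ linear equations for $v\in\mathbb R^m$. We have just seen that the homogeneous system has only the zero solution, so they can be met. By \eqref{eq:square}, $\cD[X^b]$ takes the same value at $\xi^+$ and $\xi^-$. Therefore
\[
\cN[V]\{\xi^+\}+\cN[U]\{\xi^-\}=\cD[X^c]\{\xi^+\}-\cD[X^a]\{\xi^-\}<0 .
\]

Put $\xi=\xi^++\xi^-=\Gamma_Fx$. We have $Vx^+=Ux^-=Yx$ and $\dot Y=Y(V^{-1}\dot VV^{-1}+U^{-1}\dot UU^{-1})Y$. It follows that
\[
\Lambda[Y]\{\xi\}=\Lambda[V]\{\xi^+\}+\Lambda[U]\{\xi^-\}.
\]
Also $\Pi[Y]\{\xi\}\le\Pi[V]\{\xi^+\}+\Pi[U]\{\xi^-\}$. This is trivial if $\Pi=0$, and otherwise follows by applying \eqref{eq:par} to each summand of $\Pi$. Adding the two relations gives $\cL_F[Y]\{x\}=\cN[Y]\{\xi\}<0$.
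\end{proof}

\section{The Main Results}\label{sec:main}

\subsection{The Order Criterion and the Deterministic Approximation}

Given $Q$ and $X^{(0)}\in\mathcal C_n$, let $X^{(h)}$ be the stabilizing solution of the deterministic equation
\begin{equation}\label{eq:alg}
\cR_{Q+\Pi[X^{(h-1)}]}(X^{(h)})=0,\qquad h=1,2,\dots
\end{equation}
These are the equations of the algorithm in \cite{Wang}. There $X^{(0)}=0$ and the minimal positive semidefinite solution is selected. We select the stabilizing solution, since our iterates may be indefinite.

\begin{theorem}\label{thm:order}
Assume that:
\begin{itemize}
\item $Q^-\preceq Q\preceq Q^+$;
\item $Q^-$ and $Q^+$ are solvable, and their stabilizing solutions satisfy $X^-\preceq X^+$.
\end{itemize}
Let $\mathcal I=\{Z\in\mathcal C_n:X^-\preceq Z\preceq X^+\}$. Then:
\begin{enumerate}
\item $Q$ is solvable, and its stabilizing solution $\tilde X$ lies in $\mathcal I$.
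\item For every $X^{(0)}\in\mathcal I$, the sequence \eqref{eq:alg} is well defined and converges uniformly to $\tilde X$. It is nondecreasing if $X^{(0)}=X^-$ and nonincreasing if $X^{(0)}=X^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, for small $\varepsilon>0$ the weights $Q^--\varepsilon I$ and $Q^++\varepsilon I$ have stabilizing solutions $\underline X\prec X^-$ and $\overline X\succ X^+$.

Let $Z\in\mathcal I$ and $W=Q+\Pi[Z]$. Then $Q^-+\Pi[X^-]\preceq W\preceq Q^++\Pi[X^+]$. Hence $W$ satisfies the sign condition, and
\[
\cR_W(X^-)\succeq0\succeq\cR_W(X^+).
\]
Let $P_\tau$ solve $\cR_W(P_\tau)=0$ backwards from $P_\tau(\tau)=X^-(\tau)$. By the comparison principle, $P_\tau$ stays between $X^-$ and $X^+$. So it exists on $(-\infty,\tau]$, and by comparison again it is nondecreasing in $\tau$. Its limit $\Phi(Z)$ as $\tau\to\infty$ solves the same equation. The limit is periodic because $P_{\tau+\theta}(t+\theta)=P_\tau(t)$. Thus $\Phi(Z)\in\mathcal I$.

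The maps $\underline X\prec\Phi(Z)\prec\overline X$ solve the deterministic equations with weights
\[
Q^--\varepsilon I+\Pi[\underline X]\ \prec\ W\ \prec\ Q^++\varepsilon I+\Pi[\overline X].
\]
By Lemma \ref{lem:parallel} and (L1), $\Phi(Z)$ is stabilizing. So \eqref{eq:alg} is the iteration of $\Phi:\mathcal I\to\mathcal I$. If $Z\preceq Z'$ in $\mathcal I$, then Lemma \ref{lem:basic}(iii), applied to the deterministic equations along the segment from $Z$ to $Z'$, gives $\Phi(Z)\preceq\Phi(Z')$.

Consequently $\Phi^h(X^-)$ is nondecreasing, $\Phi^h(X^+)$ is nonincreasing, and $\Phi^h(X^{(0)})$ lies between them. The $(u,u)$ blocks of the weights $Q+\Pi[Z]$, $Z\in\mathcal I$, lie in a compact set of invertible matrices. Hence the iterates have uniformly bounded derivatives. Both monotone sequences therefore converge uniformly, and by \eqref{eq:alg} they converge in $\mathcal C^1_n$.

Each limit is a solution of \eqref{eq:gtrde} in $\mathcal I$. Apply Lemma \ref{lem:parallel} to $\underline X$, this limit and $\overline X$, with the weights $Q^--\varepsilon I\prec Q\prec Q^++\varepsilon I$. By (L1) the limit is stabilizing. By uniqueness the two limits coincide.
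\end{proof}

\begin{corollary}\label{cor:order}
Two levels $\lambda<\lambda'$ of $\cW$ lie in the same window if and only if $X_\lambda\preceq X_{\lambda'}$. In that case the sequence \eqref{eq:alg} for either level, started from the solution at the other, converges monotonically to the stabilizing solution.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:basic}(iii) with Theorem \ref{thm:order} for $Q^-=Q_\lambda$ and $Q^+=Q_{\lambda'}$.
\end{proof}

We say that a finite sequence of solutions $X^a$ has a \emph{descent} at $a$ if $X^{a-1}\not\preceq X^a$. Since windows are intervals, increasing levels of $\cW$ lie in pairwise different windows exactly when their solutions have a descent at every step.

\subsection{Upper Bounds on the Number of Windows}

\begin{proposition}\label{prop:sturm}
Let $N=1$ and $\Pi=0$. If $W^0\preceq W^1\preceq\dots\preceq W^K$ are solvable weights, then their stabilizing solutions $X^0,\dots,X^K$ have at most $n$ descents.
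\end{proposition}

\begin{proof}
Replace $W^a$ by $W^a+a\varepsilon I$. For small $\varepsilon>0$, solvability and all descents persist, so we may assume that the weights increase strictly.

Let $a<b$ and $\Delta=X^b-X^a$. We have $\cR_{W^b}(X^a)\succ0=\cR_{W^b}(X^b)$. By \eqref{eq:detdiff}, $\Psi^\top\Delta\Psi$ is strictly decreasing. Hence $\nu(\Delta(t))$ is nondecreasing in $t$, and it increases just after any time at which $\Delta$ is singular. It is also periodic. So $\Delta$ is everywhere invertible, and $\nu(\Delta(t))$ is a constant $\nu_{a,b}$.

For $a<b<c$ we may now apply Lemma \ref{lem:parallel}. Since $X^b$ is stabilizing, (L2) gives $Y\succ0$, and therefore $\nu_{a,c}=\nu_{a,b}+\nu_{b,c}$. It follows that $\sum_{a=1}^K\nu_{a-1,a}=\nu_{0,K}\le n$. A descent at $a$ means that $\nu_{a-1,a}\ge1$.
\end{proof}

\begin{theorem}\label{thm:upper}
The number of windows is at most
\begin{enumerate}
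\item $(n+1)^N$, if the chain is acyclic and $A_k=0$, $B_k=0$ for $k\ge1$;
\item $7^{4N(n+m)^2}$, if the coefficients are constant;
\item $2^N$, if $n=1$, the coefficients are constant and the game is in standard form. In this case the set $\{i:X_\lambda(i)<0\}$ determines the window of $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Number the regimes so that $q_{ij}=0$ for $j>i$. Take $\lambda_1<\dots<\lambda_K$ in different windows. Cut this list at every step where one of the components $X_\lambda(\cdot,1),\dots,X_\lambda(\cdot,i)$ has a descent, and call the resulting pieces $i$-blocks. There is one $0$-block. By Corollary \ref{cor:order}, the number of $N$-blocks is $K$.

The component $X_\lambda(\cdot,i)$ solves the deterministic equation with weight
\[
Q_\lambda(\cdot,i)+\diag\Bigl(\sum_{j<i}q_{ij}X_\lambda(\cdot,j),\,0_m\Bigr).
\]
It is the stabilizing solution of that equation, because the function $Y$ in (L1) satisfies $\Gamma_F^\top\Lambda[Y]\Gamma_F\preceq\cL_F[Y]\prec0$. Along an $(i-1)$-block these weights are nondecreasing. By Proposition \ref{prop:sturm}, such a block splits into at most $n+1$ of the $i$-blocks. Hence $K\le(n+1)^N$.

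2. The stabilizing solution is constant. So is the solution of $\cL_F[Y]=-I$, by (L2). Take as unknowns two scalars $\gamma,\gamma'$ and, for each regime, matrices $X,Y\in\mathbb S_n$, $F\in\mathbb R^{m\times n}$, $C_1,C_2\in\mathbb R^{n\times n}$ and a block lower triangular $T\in\mathbb R^{m\times m}$. Write $S=Q-\gamma^2\diag(0,I_{m_1},0)+\cN[X]$, and impose
\begin{gather*}
\gamma\gamma'=1,\qquad S\Gamma_F=0,\qquad T^\top S_{uu}T=\diag(-I_{m_1},I_{m_2}),\\
Y=I+C_1C_1^\top,\qquad \cL_F[Y]=-I-C_2C_2^\top .
\end{gather*}
The third equation can be solved for $T$ exactly when the sign condition holds. After scaling $Y$, the last two express (L1). Thus $\cW$ is the image of this real algebraic set under the continuous map $\lambda=\gamma'^2$.

The equations have degree at most $4$, and there are at most $4N(n+m)^2$ unknowns. By Milnor's theorem \cite{Milnor}, a subset of $\mathbb R^p$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{p-1}$ connected components. The bound follows.

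3. Apply \eqref{eq:diff} to $\lambda<\lambda'$ with $x_0=x_0'=1$. Since $u_1=\lambda B_{01}^\top X_\lambda x$, we obtain
\[
(X_{\lambda'}-X_\lambda)(i)=(\lambda'-\lambda)\,\mathbb E\int_0^\infty\bigl(B_{01}B_{01}^\top X_\lambda X_{\lambda'}\bigr)(\eta_s)\,x(s)x'(s)\,ds .
\]
The scalar trajectories $x$ and $x'$ stay positive. If $X_\lambda$ and $X_{\lambda'}$ are negative in the same regimes, the integrand is nonnegative. Then $X_\lambda\preceq X_{\lambda'}$, and Corollary \ref{cor:order} applies.
\end{proof}

\subsection{Games with Exponentially Many Windows}

A regime sees the solutions of its successors as part of its state weight. Near a pole of a successor, that weight sweeps through a large range while $\lambda$ hardly moves. We first construct a single regime that has $n$ poles in $\lambda$, and $n-1$ further poles when its state weight is swept in one direction.

\begin{proposition}\label{prop:block}
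Let $n\ge1$. There are numbers $0<s_1<\dots<s_n$ with the following property. For every $\delta>0$ there exist numbers $1<\ell_1<\dots<\ell_n<1+\delta$ and a time-invariant one-regime game in standard form, with $m_1=m_2=n$ and $B_{02}$ invertible, whose stabilizing solution $Z(\lambda,s)$ for $M=sE$ behaves as follows.
\begin{enumerate}
\item[(a)] $Z(\lambda,0)$ exists for all $\lambda\ge1$ other than $\ell_1,\dots,\ell_n$, and $\nu(Z(\lambda,0))=\#\{k:\ell_k<\lambda\}$. For $1\le k\le n$,
\[
(\ell_k-\lambda)Z(\lambda,0)\to c_kE_k\quad\text{as }\lambda\to\ell_k .
\]
\item[(b)] $Z(1,s)$ exists for all $s\in[0,s_n)$ other than $s_1,\dots,s_{n-1}$, and $\nu(Z(1,s))=\#\{k:s_k<s\}$. For $1\le k\le n-1$,
\[
(s_k-s)Z(1,s)\to c_k'E_k'\quad\text{as }s\to s_k .
\]
\end{enumerate}
Here $c_k,c_k'>0$, $\|E_k-E\|<\delta$ and $\|E_k'-E\|<\delta$.
\end{proposition}

\begin{proof}
We work with inverses. If an invertible symmetric $P$ satisfies
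\begin{equation}\label{eq:inverse}
AP+PA^\top+PMP=G,
\end{equation}
then $Z=P^{-1}$ solves $A^\top Z+ZA+M-ZGZ=0$, and $A-GZ=-P(A+PM)^\top P^{-1}$. So $Z$ is stabilizing when the spectrum of $A+PM$ lies in the open right half-plane.

\emph{Poles in $s$.} Fix $A$ with spectrum in that half-plane and with $(A,e_1)$ controllable. The solution of $A\Theta+\Theta A^\top=E$ is positive definite. Let $\Theta_\flat$ be obtained from $\Theta$ by deleting the first row and column, and put
\[
P_\flat=\Theta_\flat^{1/2}\diag(1,\dots,n-1)\Theta_\flat^{1/2}.
\]
For $n=1$ these blocks are empty and have determinant $1$. For $\tau>0$ set
\[
P_0=\diag(\tau^{-1},P_\flat),\qquad G_0=AP_0+P_0A^\top .
\]
With $G=G_0$, $M=s\tau^2E$ and $P=P_0+D$, equation \eqref{eq:inverse} becomes
\[
AD+DA^\top+s(e_1+\tau De_1)(e_1+\tau De_1)^\top=0 .
\]
At $\tau=0$ its solution is $D=-s\Theta$. The implicit function theorem in $C^1([0,n];\mathbb S_n)$ gives solutions $D_\tau(s)$ that tend to $-s\Theta$ in $C^1$ as $\tau\to0$. Put $P(s)=P_0+D_\tau(s)$. Then $A+P(s)M\to A$ uniformly, and
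\[
\tau\det P(s)\to\det(P_\flat-s\Theta_\flat)\quad\text{in }C^1[0,n].
\]
The zeros of the limit are $1,\dots,n-1$, and they are simple.

Fix $\tau$ so small that, on $[0,n]$, the spectrum of $A+P(s)M$ stays in the right half-plane, $dP/ds\prec0$, and $\det P$ has exactly $n-1$ zeros $s_1<\dots<s_{n-1}$, all simple and interior. Put $s_n=n$. We have $P(0)\succ0$, and at each zero exactly one eigenvalue crosses $0$, with negative derivative. This gives the inertia statement in (b). It also shows that $(s_k-s)P(s)^{-1}\to v_k'v_k'^\top$ for some $v_k'\ne0$.

\emph{Poles in $\lambda$.} The symmetric matrices $P_1$ with $H=AP_1+P_1A^\top\succ0$ form a non-empty open cone of positive definite matrices. Choose one for which $P_1^{-1}P_0$ has distinct eigenvalues. Multiply it by a large constant, so that these eigenvalues are less than $\delta$ and $G_0+H\succ0$. Denote the eigenvalues by $\ell_1-1<\dots<\ell_n-1$.

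Put $B_{01}=H^{1/2}$ and $B_{02}=(G_0+H)^{1/2}$, so that $G(\lambda)=G_0-(\lambda-1)H$. For $M=0$, equation \eqref{eq:inverse} has the solution $P_0-(\lambda-1)P_1$. This gives (a), with limits $v_kv_k^\top$ for some $v_k\ne0$.

\emph{Alignment.} Choose a row vector $\phi$ with $\phi e_1=\tau^{-1}$ that vanishes on none of the vectors $v_k,v_k'$. For $\varepsilon>0$ the matrix $S=e_1\phi+\varepsilon(I-E)$ is invertible. The change of coordinates
\[
A\mapsto S^{-\top}AS^\top,\qquad B_0\mapsto S^{-\top}B_0,\qquad M\mapsto SMS^\top,\qquad Z\mapsto SZS^\top
\]
preserves the equation, stability and inertia. It turns $s\tau^2E$ into $sE$. As $\varepsilon\to0$, each of $Sv_k$ and $Sv_k'$ tends to a nonzero multiple of $e_1$. A small $\varepsilon$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n,N\ge1$ there is a time-invariant game in standard form, with an acyclic chain, $m_1=m_2=n$, $M\succ0$ and $B_{02}$ invertible, that has at least
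\[
1+n+n^2+\dots+n^N
\]
windows. All sufficiently close games have at least as many. They include games with an irreducible chain and with Brownian noise.
\end{theorem}

\begin{proof}
Consider time-invariant acyclic games in standard form, with $m_1=m_2=n$ and $B_{02}$ invertible, whose state weights are $M_i=\mu\sigma_iE$. Here $\sigma_i>0$ are constants and $\mu$ is a second parameter. Call a list of pairs $(\lambda,\mu)$ \emph{descending} if the stabilizing solution exists at every entry and has a descent at every step.

We prove by induction on $N$ that there is such a game with two descending lists,
\begin{align*}
&(\lambda_1,0),\dots,(\lambda_p,0),&&1<\lambda_1<\dots<\lambda_p,&&p=1+n+\dots+n^N,\\
&(1,\mu_1),\dots,(1,\mu_d),&&0<\mu_1<\dots<\mu_d,&&d=n^N .
\end{align*}
For $N=0$ there are no equations and each list has one entry. We take $\lambda_1=2$ and $\mu_1=1$.

\emph{Adding a regime.} Suppose that the game with $N$ regimes has been constructed. For $U\in\mathbb S_n$, let $\mathcal X(\lambda,U)$ be its stabilizing solution with $M_i=\sigma_iU$. By Lemma \ref{lem:basic}(ii), there is $\varepsilon_0>0$ such that existence and all descents in both lists persist when each entry $(\lambda,\mu E)$ is moved, independently of the others, by less than $\varepsilon_0$ in each argument.

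With the numbers $s_k$ of Proposition \ref{prop:block}, choose first $\sigma_0>0$ and then $\delta>0$ so that
\[
\sigma_0\mu_d<s_1,\qquad \delta<\min\{\varepsilon_0,\ \lambda_1-1,\ \varepsilon_0\sigma_0/s_n\}.
\]
Add the game of Proposition \ref{prop:block} as an absorbing regime $0$, with $M_0=\mu\sigma_0E$. Put $q_{i0}=\varepsilon\sigma_i$ for the old regimes, and keep their matrices $\hat A_i$ and mutual rates. The chain remains acyclic. By \eqref{eq:standard},
\begin{equation}\label{eq:stack}
\bigl(Z(\lambda,\sigma_0\mu),\ \mathcal X(\lambda,U)\bigr),\qquad U=\mu E+\varepsilon Z(\lambda,\sigma_0\mu),
\end{equation}
solves the new system whenever both parts exist. It is stabilizing: if $Y_0$ and $Y$ satisfy (L1) for the two parts, then $(\kappa Y_0,Y)$ satisfies it for the new system when $\kappa>0$ is small. We now construct the new lists for small $\varepsilon>0$.

\emph{The list in $\lambda$.} For $1\le k\le n$ and $1\le j\le d$ put
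\[
\lambda_{kj}=\ell_k-\varepsilon c_k/\mu_j .
\]
List these numbers lexicographically, followed by $\lambda_1,\dots,\lambda_p$, and take $\mu=0$. For small $\varepsilon$ the list is increasing and its entries exceed $1$.

As $\varepsilon\to0$, the argument $(\lambda,U)$ in \eqref{eq:stack} at $\lambda_{kj}$ tends to $(\ell_k,\mu_jE_k)$. This is within $\varepsilon_0$ of $(1,\mu_jE)$. At $\lambda_j$ the argument tends to $(\lambda_j,0)$. So for small $\varepsilon$ the solution exists at all entries, and the old regimes supply a descent at every step inside each of the $n+1$ groups. On the successive groups $\nu(Z)$ equals $0,1,\dots,n$, so regime $0$ supplies a descent between groups. The new list is descending, and its length is $nd+p=1+n+\dots+n^{N+1}$.

\emph{The list in $\mu$.} For $1\le k\le n-1$ and $1\le j\le d$ put
\[
b_{kj}=s_k/\sigma_0-\mu_j>0,\qquad \mu_{kj}=\bigl(s_k+\varepsilon c_k'/b_{kj}\bigr)/\sigma_0 .
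\]
List $\mu_1,\dots,\mu_d$, followed by the $\mu_{kj}$ in lexicographic order, and take $\lambda=1$. For small $\varepsilon$ this list is increasing.

At $\mu_j$ we have $U\to\mu_jE$. At $\mu_{kj}$ we have
\[
U\to(s_k/\sigma_0)E-b_{kj}E_k'=\mu_jE+b_{kj}(E-E_k'),
\]
and the last term has norm less than $\delta s_n/\sigma_0<\varepsilon_0$. Again the solution exists at all entries, and the old regimes supply the descents inside each of the $n$ groups. On the successive groups $\nu(Z)$ equals $0,1,\dots,n-1$, which supplies the others. This list is descending and has length $nd=n^{N+1}$. The induction is complete.

Finally take $\mu=0$. By Lemma \ref{lem:basic}(ii), existence and descents at $\lambda_1,\dots,\lambda_p$ persist when $M=0$ is replaced by a small positive multiple of $I$, and under all further small changes of the data. These $p$ levels lie in different windows.
\end{proof}

\begin{remark}
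Among time-invariant acyclic games in standard form, the count in Theorem \ref{thm:lower} is the maximum if $N=1$ or $n=1$. For $N=1$ this is Theorem \ref{thm:upper}(1).

For $n=1$, regime $i$ solves an equation $2ax+\mu-gx^2=0$ with $g=G_i(\lambda)$. It has a stabilizing root exactly when $a^2+g\mu>0$ and, in case $g=0$, also $a<0$. Consider a step inside an $(i-1)$-block, from $(g,\mu)$ to $(g',\mu')$, so that $g\ge g'$ and $\mu\le\mu'$. If $g'\ge0$, raise $\mu$ first and then lower $g$. If $g\le0$, use the opposite order. The equation stays solvable along this path, so Lemma \ref{lem:basic}(iii) excludes a descent. Hence regime $i$ adds a cut only where $g>0>g'$, which happens at most once. There are at most $N+1$ windows.
\end{remark}

\subsection{Periodic Games with Arbitrarily Many Windows}

By Theorem \ref{thm:upper}, a scalar two-regime game in standard form has at most four windows if its chain is acyclic or its coefficients are constant. When neither holds, one regime can be reused many times within a period, while the other stores the outcome.

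\begin{theorem}\label{thm:periodic}
Let $0<\lambda_1<\dots<\lambda_K$, with $K\ge2$. There is a game in standard form with
\[
n=m_1=m_2=1,\qquad N=2,\qquad q_{12}=q_{21}=1,
\]
with smooth periodic coefficients and $M,B_{01},B_{02}>0$, such that $\lambda_1,\dots,\lambda_K$ belong to $K$ different windows.
\end{theorem}

\begin{proof}
We first construct a planar system in an auxiliary time $s$,
\begin{equation}\label{eq:planar}
y_i'=\alpha_iy_i+\mu_i+\rho_iy_{3-i}-(b_i-\lambda\beta_i)y_i^2,\qquad i=1,2.
\end{equation}
Its coefficients are periodic in $s$ and independent of $\lambda$, with $\mu_i,\rho_i,b_i,\beta_i\ge0$.

\emph{Step 1: piecewise constant coefficients.} For $1\le k\le K-1$ and $1\le a\le K$ let
\[
g_k(\lambda)=\frac{\lambda_{k+1}-\delta-\lambda}{k\delta},\qquad z_a=\sum_{k=1}^{K-1}\frac1{g_k(\lambda_a)} .
\]
We have $1/g_k(\lambda_{k+1})=-k$, while $1/g_k(\lambda_a)\to0$ as $\delta\to0$ for $a\ne k+1$. Fix $\delta>0$ smaller than all gaps $\lambda_{k+1}-\lambda_k$, and so small that $|z_a-(1-a)|<\frac14$ for all $a$. Then $g_k(\lambda_a)$ has the sign of $k-a+\frac12$. Next fix $\kappa>0$ such that $\kappa\sum_k|g_k(\lambda_a)|^{-1}<\frac18$ for all $a$.

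One period consists of the stages $k=1,\dots,K-1$ and a closing phase. Stage $k$ runs the following four flows in turn, each leaving the other variable fixed:
\begin{enumerate}
\item[(a)] $y_2'=-y_2$, for time $T$;
\item[(b)] $y_2'=y_1+k-\frac12$, for time $1$;
\item[(c)] $y_2'=y_2-g_k(\lambda)y_2^2$, for time $T$;
\item[(d)] $y_1'=\kappa y_2$, for time $1$.
\end{enumerate}
The closing phase runs $y_1'=-y_1$ for time $\log(1+\kappa)$. All these flows have the form \eqref{eq:planar}.

Write $g=g_k(\lambda)$. On the half-line $gy_2>0$, flow (c) exists for all positive times and acts by
\[
y_2\mapsto\frac{y_2}{e^{-T}+(1-e^{-T})gy_2}.
\]
As $T\to\infty$, this map tends to the constant $1/g$, in $C^1$ on compact subsets of that half-line.

Take $\lambda=\lambda_a$, and start with $|y_1-z_a|\le\frac18$ and $y_2$ in a compact interval. We follow the stages in the limit $T\to\infty$. Suppose that each earlier stage $j<k$ has added $\kappa/g_j(\lambda_a)$ to $y_1$. Then $|y_1-(1-a)|<\frac12$. Flows (a) and (b) replace $y_2$ by $y_1+k-\frac12$. This number has the sign of $k-a+\frac12$, and hence of $g_k(\lambda_a)$. So (c) replaces it by $1/g_k(\lambda_a)$, and (d) adds $\kappa/g_k(\lambda_a)$ to $y_1$.

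By induction over the stages, the period map is defined on this compact set for large $T$, and it converges in $C^1$ to
\[
(y_1,y_2)\mapsto\Bigl(\frac{y_1+\kappa z_a}{1+\kappa},\ \frac1{g_{K-1}(\lambda_a)}\Bigr).
\]
This affine contraction has the fixed point $(z_a,1/g_{K-1}(\lambda_a))$. We may therefore fix a large $T$ for which the following holds.
\begin{itemize}
\item[$(*)$] For each $a$, system \eqref{eq:planar} with $\lambda=\lambda_a$ has a periodic solution $y^a$ whose Floquet multipliers lie in the open unit disc, and $|y_1^a(0)-(1-a)|<\frac12$.
\end{itemize}

\emph{Step 2: smoothing.} Mollify the coefficients periodically, and add a small positive constant to each of $\mu_i,\rho_i,b_i,\beta_i$. The change is arbitrarily small in $L^1$ over one period. By Gronwall's inequality for \eqref{eq:planar} and its variational equation, the period maps change arbitrarily little in $C^1$ near the $K$ fixed points. Hence $(*)$ holds for smooth coefficients with $\mu_i,\rho_i,b_i,\beta_i>0$.

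\emph{Step 3: constant transition rates.} Put $\omega=\sqrt{\rho_1\rho_2}$, and substitute
\[
t=-\int_0^s\omega,\qquad X_i=y_i/\sqrt{\rho_i}.
\]
Then \eqref{eq:planar} becomes \eqref{eq:standard} with $q_{12}=q_{21}=1$ and
\[
2\hat A_i=\frac1\omega\Bigl(\alpha_i-\frac{\rho_i'}{2\rho_i}\Bigr),\qquad
M_i=\frac{\mu_i}{\omega\sqrt{\rho_i}},\qquad
B_{02}(\cdot,i)^2=\frac{b_i\sqrt{\rho_i}}\omega,\qquad
B_{01}(\cdot,i)^2=\frac{\beta_i\sqrt{\rho_i}}\omega .
\]
These functions are smooth and periodic in $t$. Each $y^a$ becomes a periodic solution $X^a$ for $Q_{\lambda_a}$.

The variational equation along $X^a$ is $\cL_F[Y]=0$, where $F$ is the gain of $X^a$. By $(*)$ its solutions decay exponentially in backward time. The solution with $Y(t_1,\cdot)=1$ is
\[
Y(t,i)=\mathbb E\bigl[x(t_1)^2\mid x(t)=1,\ \eta_t=i\bigr],\qquad t\le t_1,
\]
where $x$ is the closed-loop state. So $X^a$ is stabilizing. Finally, $(*)$ gives $X^1(0,1)>X^2(0,1)>\dots>X^K(0,1)$. There is a descent at every step, and the levels lie in different windows.
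\end{proof}

The bound $(n+1)^N$ also depends on the absence of Brownian noise.

\begin{corollary}
Consider games with one regime and state-dependent Brownian noise.
\begin{enumerate}
\item For every $p\ge1$ there is a time-invariant game of this kind with state dimension $3p$ and more than $3^p$ windows.
\item There are games of this kind with state dimension $2$, smooth periodic coefficients and arbitrarily many windows.
\end{enumerate}
\end{corollary}

\begin{proof}
Start from a game in standard form with $N$ regimes. Form a one-regime game on $\mathbb R^{nN}$ whose matrices $A_0,B_{01},B_{02},M$ are block diagonal, with the matrices $\hat A,B_{01},B_{02},M$ of the regimes as blocks. For each pair $i\ne j$, add a Brownian motion whose matrix $A_k$ has the block $\sqrt{q_{ij}}\,I_n$ in position $(j,i)$ and zeros elsewhere, and take $B_k=0$.

On block diagonal arguments, the Riccati and Lyapunov operators of the new game coincide with those of the old one. By (L1), each stabilizing solution $X$ gives the stabilizing solution $\diag(X(\cdot,1),\dots,X(\cdot,N))$. Descents are preserved. Apply this construction to Theorem \ref{thm:lower} with $n=3$ and $N=p$, and to Theorem \ref{thm:periodic}.
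\end{proof}

\section{A Worked Example}\label{sec:example}

The following game shows that, with regime switching, the stabilizing solution can be absent on a whole interval and then return, even for constant coefficients. Take the standard form with $n=m_1=m_2=1$, $N=2$, $q_{12}=0$, $q_{21}=1$, $M=0$, $B_{01}=1$ and
\[
\hat A_1=\tfrac12,\qquad \hat A_2=1,\qquad B_{02}(1)=1,\qquad B_{02}(2)=\sqrt3 .
\]
Equations \eqref{eq:standard} are
\[
X_1-(1-\lambda)X_1^2=0,\qquad 2X_2+X_1-(3-\lambda)X_2^2=0 .
\]
A solution is stabilizing exactly when $\frac12-(1-\lambda)X_1<0$ and $1-(3-\lambda)X_2<0$. The first inequality forces $\lambda\ne1$ and $X_1=1/(1-\lambda)$. The second forces $\lambda\neq3$, and the second equation then becomes
\[
\bigl(1-(3-\lambda)X_2\bigr)^2=\frac{4-2\lambda}{1-\lambda}.
\]
The right side must be positive. Hence
\[
\cW=(0,1)\cup(2,3)\cup(3,\infty),\qquad
X_1=\frac1{1-\lambda},\qquad X_2=\frac1{3-\lambda}\Bigl(1+\sqrt{\frac{4-2\lambda}{1-\lambda}}\Bigr).
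\]
There are $3=1+n+n^2$ windows. The signs of $(X_1,X_2)$ on them are $(+,+)$, $(-,+)$ and $(-,-)$. These patterns are distinct, as Theorem \ref{thm:upper}(3) requires, and each change of pattern is a descent.

\end{document}
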